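# ON TAXES AND SUBSIDIES WITH FEWER RATES THAN TARGETS: A SADDLE-POINT THEOREM FOR HIRING FLOORS, AND AN EQUIVALENCE WITH MEAN-PAYOFF GAMES IN NETWORK MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yokote (2020) studies taxes and subsidies that meet hiring targets when every firm can be given its own rate. We ask when hiring floors can be met if the law bounds the rates and their differences, for instance by prescribing one rate per region. For quasi-linear job markets with gross substitutes, we prove a min–max formula for the smallest departure from the law that the floors require. We obtain short certificates of both possibility and impossibility, and a pseudo-polynomial algorithm. For markets given as flow networks with linear or convex quadratic costs, we prove that the problem is polynomial-time equivalent to solving mean-payoff games. The proof replaces averages by short chains of minima and maxima. As a by-product, simple stochastic games reduce in polynomial time to deterministic mean-payoff games. Adding ceilings to the floors, or asking for the highest welfare, makes the policy problem NP-hard.

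**Keywords:** Job matching, restricted taxation, discrete convex analysis, mean-payoff games.

**JEL Classification Numbers:** C61, C73, C78, D47, H21.

## 1. INTRODUCTION

A government that pursues quantity targets through prices usually has fewer instruments than targets, a difficulty studied since Tinbergen (1952). A staffing requirement applies to each hospital, but a subsidy schedule can rarely treat each hospital separately. Typical restrictions are the following:

- All employers in a region or category must receive the same rate.
- The rates of similar employers may differ by at most a given amount.
- No rate may exceed a cap or fall below a guaranteed level.

Yokote (2020) obtains optimal taxes and subsidies as the Lagrange multipliers of hiring constraints. This requires a freely adjustable rate for each hospital, and the requirement matters. Consider two regions, each with an urban hospital and a rural hospital that must hire one doctor. The only candidate for each rural hospital prefers the other region's urban hospital by one unit of money. A unit subsidy to both rural hospitals meets the floors. With one rate per region, however, each region must outbid the other, which is impossible.

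This paper determines when floors can be met under such restrictions and how hard it is to find out. We retain quasi-linear utility, gross substitutes and a planner who knows the valuations. The law may be any system of bounds on the rates and their pairwise differences.

Our first result is a saddle-point theorem. Say that a hospital has a *claim* if its rate is illegally low relative to another rate. The outside option has a claim if some cap is exceeded. Exactly one of two things is possible:

- A legal policy meets every floor in some equilibrium.
- Under some policy and some lottery over its equilibria, every hospital, and the outside option, is either understaffed in expectation or has a claim.

The quantitative version gives the least necessary violation of the law. That number is also the speed of a subsidy race in which rates are raised alternately to settle claims and to meet floors.

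Our second result identifies the complexity of the problem in *network markets*. These include finite markets with assignment or hierarchical concave revenue functions, and some markets with a continuum of doctors. The problem is polynomial-time equivalent to solving mean-payoff games. The difficult direction is the reduction to games, because market clearing produces averages, which a deterministic game does not contain. We show that averages can be eliminated. The same argument reduces the simple stochastic games of Condon (1992) to mean-payoff games, reversing the reduction of Zwick and Paterson (1996). We know of no earlier proof of this direction, although we cannot exclude one in the rapidly growing literature on these games.

Our third result explains the focus on meeting floors. The problem becomes NP-hard if ceilings are added or if welfare is to be maximized.

The model descends from Kelso and Crawford (1982) and Kojima et al. (2020, 2024). Jalota et al. (2022) study equilibria under enforced distributional constraints. Ikegami et al. (2022) design regional taxes for regional quotas, and Peysakhovich et al. (2022) price linear constraints in Fisher markets. In the last two papers, as in Yokote's, every constraint receives its own multiplier.

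Several ideas in the proofs are borrowed. Our use of an eigenvector follows nonlinear Perron–Frobenius theory (Gaubert and Gunawardena 2004) and its application to tropical convexity (Gaubert and Sergeev 2008; Akian et al. 2012). The forest in Claim 2 is familiar from the study of minimum equilibrium prices (Demange et al. 1986). Bodirsky and Mamino (2018) and Allamigeon et al. (2018) relate inequalities containing averages to stochastic games. Our elimination of averages is a min–max analogue of the folding by which Ben-Tal and Nemirovski (2001) approximate the second-order cone.

Section 2 develops the two mathematical tools and Section 3 applies them to job matching. Section 4 discusses what is left open. The proofs are collected in Section 5.

## 2. MATHEMATICAL PRELIMINARY: RESTRICTED MULTIPLIERS AND GAMES

### 2.1. A Saddle-Point Theorem

Let $K$ be a finite set. Write $\mathbb 1^S$ for the characteristic vector of $S\subseteq K$, with $\mathbb 1^i=\mathbb 1^{\{i\}}$ and $\mathbb 1=\mathbb 1^K$. Put $x(S)=\sum_{k\in S}x_k$.

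A function $f:\mathbb Z^K\to\mathbb Z\cup\{-\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is **M-concave** if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ and
$$f(x)+f(y)\le f(x-\mathbb 1^i+\mathbb 1^j)+f(y+\mathbb 1^i-\mathbb 1^j).$$
The sum $x(K)$ is then constant on $\operatorname{dom}f$. Functions obtained from M-concave ones by dropping a coordinate are called M$^\natural$-concave (Murota 2003).

Fix an M-concave $f$ with finite effective domain. Fix also $\delta\in\mathbb Z^K$ such that some $x\in\operatorname{dom}f$ satisfies $x\ge\delta$. Define
$$X(t)=\arg\max_x\{f(x)+t\cdot x\},\qquad P=\{t\in\mathbb R^K: x\ge\delta\text{ for some }x\in X(t)\}.$$
Adding a multiple of $\mathbb 1$ to $t$ does not change $X(t)$.

A **law** is a matrix $c\in\mathbb Z^{K\times K}$ with zero diagonal. Put $C=\max_{l,k}|c_{lk}|$. A vector $t$ is **legal** if $t_l-t_k\le c_{lk}$ for all $l,k$. The **claim** of $k$ is
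$$u_k(t)=\max_{l\in K}\,(t_l-t_k-c_{lk})\ge0 .$$
Thus $\max_k u_k(t)$ is the largest violation of the law.

Claim 2 below shows that $P$ has a least element $\pi(q)$ above any given $q\in\mathbb R^K$. Define the **escalation map** by
$$E(t)=\pi\bigl(t+u(t)\bigr).$$

**Theorem 1 (Saddle-Point Theorem with Restricted Multipliers).** *Let $f$, $\delta$ and $c$ be as above.*

*(i) The following two extrema are attained at a common $t^*$ and have a common value $\lambda^*$:*
$$\min_{t\in P}\ \max_{k\in K}u_k(t)\;=\;\max_{\substack{t\in\mathbb R^K\\ y\in\operatorname{conv}X(t)}}\ \min_{k:\,y_k\ge\delta_k}u_k(t).\tag{1}$$

*(ii) For some $r\in\{1,\dots,|K|\}$, the number $r\lambda^*$ is an integer and $t^*$ can be chosen with $rt^*$ integral. The accompanying $y$ can be chosen as a convex combination of at most $|K|$ points of $X(t^*)$, with weights that are multiples of $|K|^{-2}$.*

*(iii) For every $t$, the iterates satisfy $E^n(t)/n\to\lambda^*\mathbb 1$.*

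*(iv) Fix $k_0\in K$. If $\lambda^*=0$, the legal vectors in $P$ with $t_{k_0}=0$ have a least element, which is integral. At most $2|K|C+1$ evaluations of $E$ either find it or show that $\lambda^*>0$.*

*Proof.* See Section 5.1. □

The inner minimum in (1) is over a nonempty set because $y(K)\ge\delta(K)$.

### 2.2. Eliminating Averages

In a **mean-payoff game**, two players move a token forever along the arcs of a finite directed graph with integer arc weights. The owner of the current vertex chooses the next arc. One player maximizes the long-run average weight and the other minimizes it. To *solve* the game is to determine the starting vertices whose value is nonnegative.

All numbers are encoded in binary. Two problems are **polynomial-time equivalent** if each can be solved in polynomial time with a subroutine for the other.

Consider inequalities in real variables of the two forms
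$$z_i\ge\min\{z_j,z_k\}+\gamma,\tag{A}$$
$$z_i\ge\textstyle\sum_j\theta_jz_j+\gamma,\tag{B}$$
where $\gamma$ is rational and $\theta$ is a rational probability vector. Taking $j=k$ in (A) gives a bound on a difference. After a change of sign, systems of type (A) are the max-atom systems of Bezem et al. (2008).

**Proposition 1** (Möhring et al. 2004; see also Atserias and Maneva 2011)**.** *Deciding whether a finite system of type (A) has a solution is polynomial-time equivalent to solving mean-payoff games.*

**Theorem 2 (Elimination of Averages).** *Given a finite system of inequalities of types (A) and (B), one can construct in polynomial time a system of type (A) alone that is solvable if and only if the given system is.*

*Proof.* See Section 5.2. □

A **simple stochastic game** has two sinks, labeled $0$ and $1$. Every other vertex has two successors and belongs to the maximizer, the minimizer or a fair coin. The value of a vertex is the probability of reaching sink $1$ under optimal play.

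**Corollary 1.** *Deciding whether a vertex of a simple stochastic game has value greater than $1/2$ is polynomial-time equivalent to solving mean-payoff games.*

*Proof.* See Section 5.2.3. □

## 3. RESTRICTED TAXES/SUBSIDIES IN A JOB-MATCHING MODEL

### 3.1. Underlying Framework

There are finite sets $D$ of doctors and $H$ of hospitals. Let $\bar H=H\cup\{h_0\}$, where $h_0$ is the outside option. A **matching** is a map $\mu:D\to\bar H$. Its vector of **head counts** is $n(\mu)=(|\mu^{-1}(h)|)_{h\in\bar H}$.

Doctor $d$ has a valuation $v_d:\bar H\to\mathbb Z$. Hospital $h$ has a revenue function $v_h:2^D\to\mathbb Z$ satisfying gross substitutes, which is equivalent to M$^\natural$-concavity (Fujishige and Yang 2003). The **welfare** of $\mu$ is
$$\mathbf V(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu^{-1}(h)).$$

A **policy** is a vector $t\in\mathbb R^{\bar H}$ with $t_{h_0}=0$. Given salaries $s\in\mathbb R^{D\times H}$, doctor $d$ obtains $v_d(h)+s_{dh}$ at hospital $h$ and $v_d(h_0)$ outside. Hospital $h$ obtains $v_h(A)+t_h|A|-\sum_{d\in A}s_{dh}$ from hiring $A$. We call $\mu$ an **equilibrium matching under $t$** if, at some salaries, it gives every agent a best choice. This is the uncompelled equilibrium used by Yokote (2020).

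Hospital $h$ has a **floor** $\delta_h\in\mathbb Z_+$. We assume $\delta(H)\le|D|$ and set $\delta_{h_0}=0$. A policy **implements the floors** if some equilibrium matching under it satisfies $n(\mu)\ge\delta$.

**Lemma 1.** *The function $f(x)=\max\{\mathbf V(\mu):n(\mu)=x\}$ on $\mathbb Z^{\bar H}$ is M-concave. The equilibrium matchings under $t$ are the maximizers of $\mathbf V(\mu)+t\cdot n(\mu)$. Hence their head counts form the set $X(t)$.*

*Proof.* See Section 5.3. □

### 3.2. Legal Policies and Network Markets

A law is a matrix $c$ as in Section 2.1, with $K=\bar H$. It imposes the bounds $-c_{h_0h}\le t_h\le c_{hh_0}$. Setting $c_{hk}=c_{kh}=0$ gives $h$ and $k$ the same rate. Setting $c_{hk}=c_{hh_0}+c_{h_0k}$ adds nothing to the bounds.

The **implementation problem** asks whether some legal policy implements the floors. We consider two explicit classes of instances.

In an **elementary market**, revenues are zero and each doctor has two acceptable hospitals. Her other options, including $h_0$, are valued so low that she never chooses them under a legal policy. The law only bounds each rate and prescribes a common rate within each region of a partition of $H$.

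A **network market** is a directed graph without loops on a node set $J\supseteq\bar H$. Each node $i\notin\bar H$ supplies a mass $m_i\ge0$ of doctors. An arc $a$ carries an amount $x_a\in[0,\kappa_a]$ at cost
$$\alpha_ax_a+\tfrac12\beta_ax_a^2,\qquad\beta_a\ge0 .$$
All data are rational. A **flow** has net outflow $m_i$ at every $i\notin\bar H$, and we assume that one exists. The head count $n_h(x)$ is the net inflow at $h\in\bar H$. In line with Lemma 1, an **equilibrium flow** under $t$ maximizes $t\cdot n(x)$ minus total cost. A policy implements the floors if some equilibrium flow has $n(x)\ge\delta$.

**Remark 1.** Network markets cover the following cases.

- *Assignment revenues.* Here $v_h(A)$ is the value of a best assignment of members of $A$ to positions. Route each doctor to $h$ either directly or through a position node of capacity one. Elementary markets are a special case.
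- *Hierarchical concave revenues.* Here $v_h(A)=\sum_S\varphi_S(|A\cap S|)$, where the sets $S$ form a hierarchy and each $\varphi_S$ is concave. Route doctors up the tree of the hierarchy, with parallel unit arcs for the increments of $\varphi_S$.
- *Continuous heterogeneity.* An arc with $\beta_a>0$ describes a pool of doctors whose cost of choosing one hospital over another is uniformly distributed.

In the first two cases the data are integers and $\beta=0$. The equilibrium flows that meet the floors then form an integral polytope, by total unimodularity, so allowing fractional flows does not change the answer. ■

### 3.3. Main Theorems on Legal Policies

**Theorem 3 (Characterization).** *In the market of Section 3.1, for any law, exactly one of the following holds.*

*(a) Some legal policy implements the floors. In this case there is a least such policy, and it is integral.*

*(b) There are a policy $t$ and a lottery over the equilibrium matchings under $t$ such that every $h\in\bar H$ has expected head count below $\delta_h$ or has $u_h(t)>0$.*

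*The least violation of the law among policies implementing the floors is given by (1). With value queries to the revenue functions, each alternative has a certificate that can be checked in polynomial time, and the correct one can be determined in time polynomial in the input size and $C$.*

*Proof.* See Section 5.3. □

Consider the example of Section 1, with rates confined to $[0,10]$. Giving the rural hospitals $1$ and the urban hospitals $0$ shows that $\lambda^*\le1$. Now give them $11$ and $10$, and let each doctor toss a coin. The rural hospitals are understaffed in expectation, while the urban hospitals and $h_0$ have claims of $1$. Hence $\lambda^*=1$.

**Remark 2.** The increment $\pi(q)-q$ is a vector of Lagrange multipliers for the floors when the transfers $q$ are already in place. Each round of $E$ therefore settles the current claims and then solves Yokote's unrestricted problem. The rate of $h_0$, which may rise along the way, can be read as an unemployment benefit. By Theorem 1(iii), all rates grow in the long run by exactly $\lambda^*$ per round. ■

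The running time in Theorem 3 depends on $C$ rather than $\log C$. The next theorem says exactly what removing this dependence would mean in network markets.

**Theorem 4 (Equivalence with Mean-Payoff Games).** *The following problems are polynomial-time equivalent:*

*(i) the implementation problem in elementary markets with floors in $\{0,1\}$;*

*(ii) the implementation problem in network markets;*

*(iii) solving mean-payoff games.*

*Proof.* See Section 5.4. □

**Remark 3.** Averages arise directly in network markets. Let $h$ compete with $k$ for one pool of doctors and with $l$ for another. Suppose each pool has mass $2R$, with costs of choosing $h$ uniform on $[-R,R]$. When the rates are within $R$ of each other, the floor $\delta_h=2R$ is met exactly when $t_h\ge(t_k+t_l)/2$. ■

**Theorem 5 (Ceilings and Welfare).** *In elementary markets, the following problems are strongly NP-hard:*

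*(i) deciding whether some legal policy has an equilibrium matching that satisfies given floors and ceilings;*

*(ii) maximizing welfare over legal policies and their equilibrium matchings that satisfy given floors.*

*Proof.* See Section 5.5. □

## 4. CONCLUDING REMARKS

With one free rate per target, finding a policy is a discrete convex minimization problem. With restricted rates, a duality theorem and a least policy survive, but the problem has the structure of a two-player game. Replacing $x$ by $-x$ in Theorem 1 gives the corresponding duality for ceilings alone.

Theorem 4 transfers algorithms in both directions. A polynomial-time method for setting regional subsidies would solve mean-payoff games in polynomial time. Conversely, the quasi-polynomial algorithm for those games given in a recent preprint (OpenAI 2026) would yield one for network markets. None of our theorems depends on that preprint.

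For arbitrary gross-substitutes revenue functions accessed by value queries, we have proved Theorem 3 and mean-payoff hardness. We have not proved a reduction to mean-payoff games in that generality, and we leave this open.

## 5. THE APPENDICES

### 5.1. Proof of Theorem 1

#### 5.1.1. Preliminaries

We use two results from Murota (2003).

*Local optimality* (Theorem 6.26). A point $x\in\operatorname{dom}f$ belongs to $X(t)$ if and only if
$$t_j-t_i\le f(x)-f(x-\mathbb 1^i+\mathbb 1^j)\quad\text{for all }i,j.\tag{2}$$

*Intersection theorem* (Theorem 8.17). Let $f_1,f_2$ be M$^\natural$-concave with values in $\mathbb R\cup\{-\infty\}$. If $x^*\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ maximizes $f_1+f_2$, then for some $p\in\mathbb R^K$ it maximizes both $f_1(x)+p\cdot x$ and $f_2(x)-p\cdot x$.

**Claim 1.** *Let $t'\in P$, $t\in\mathbb R^K$ and $S=\arg\max_k(t_k-t'_k)$. Then $x(S)\ge\delta(S)$ for every $x\in X(t)$.*

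*Proof.* Take $x'\in X(t')$ with $x'\ge\delta$. Suppose some $x\in X(t)$ has $x(S)<x'(S)$, and choose such an $x$ minimizing $\|x-x'\|_1$. Pick $i\in S$ with $x'_i>x_i$. By M-concavity and the optimality of $x$ and $x'$, there is $j$ with $x'_j<x_j$ and
$$\begin{aligned}f(x')+f(x)&\le f(x'-\mathbb 1^i+\mathbb 1^j)+f(x+\mathbb 1^i-\mathbb 1^j)\\&\le \bigl(f(x')+t'_i-t'_j\bigr)+\bigl(f(x)-t_i+t_j\bigr).\end{aligned}$$
Thus $t_j-t'_j\ge t_i-t'_i$. Hence $j\in S$ and equality holds throughout. The point $x+\mathbb 1^i-\mathbb 1^j$ then lies in $X(t)$, has the same sum on $S$ as $x$, and is closer to $x'$. This is a contradiction. □

**Claim 2.** *For every $q$, the set $\{t\in P:t\ge q\}$ has a least element $t=\pi(q)$. Put $B=\{k:t_k>q_k\}$. There are $x^*\in X(t)$ and a map $j:B\to K$ such that:*

*(a) $x^*\ge\delta$, with equality on $B$;*

*(b) $x^*-\mathbb 1^i+\mathbb 1^{j(i)}\in X(t)$ for each $i\in B$;*

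*(c) starting from any $i\in B$, repeated application of $j$ leaves $B$.*

*Moreover, some convex combination $y$ of $x^*$ and the points in (b), with weights that are multiples of $|K|^{-2}$, satisfies $y_i<\delta_i$ for all $i\in B$.*

*Proof.* Let $x^*$ maximize $f(x)+q\cdot x$ subject to $x\ge\delta$. Let $T$ consist of the vectors $t\ge q$ that satisfy (2) at $x^*$ and have $t_k=q_k$ whenever $x^*_k>\delta_k$.

Apply the intersection theorem to $f(x)+q\cdot x$ and the function that is $0$ on $\{x\ge\delta\}$ and $-\infty$ elsewhere. The resulting $p$ is nonnegative and vanishes where $x_k^*>\delta_k$, so $q+p\in T$. The set $T$ is also closed, bounded below and closed under coordinatewise minima. It therefore has a least element $t$, and (a) holds.

Call $(i,j)$ *tight* if (2) holds with equality at $x^*$, that is, if $x^*-\mathbb 1^i+\mathbb 1^j\in X(t)$. Every nonempty $S\subseteq B$ has a tight pair with $i\in S$ and $j\notin S$. Otherwise $t$ could be lowered slightly on $S$ within $T$. Hence every $i\in B$ has a path of tight pairs to $K\setminus B$. Let $j(i)$ be the next element on a shortest such path. This gives (b) and (c).

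Suppose $t'\in P$ and $t'\ge q$, but $t\not\le t'$. Then $S=\arg\max_k(t_k-t'_k)$ is contained in $B$. A tight pair leaving $S$ gives a point of $X(t)$ whose sum on $S$ is $\delta(S)-1$, contrary to Claim 1. So $t$ is the least element of $P$ above $q$.

Finally, let $d_i$ count the elements of $B$ whose path under $j$ contains $i$, including $i$ itself. Put
$$y=x^*+|K|^{-2}\sum_{i\in B}d_i\,(\mathbb 1^{j(i)}-\mathbb 1^i).$$
Since $\sum_i d_i\le|K|^2$, this is a convex combination of the required kind. Since $d_i=1+\sum_{k:j(k)=i}d_k$, we have $y_i=\delta_i-|K|^{-2}$ on $B$. □

By (b) and (c), $\pi$ maps integer vectors to integer vectors. By its definition, $\pi$ is monotone and commutes with the addition of multiples of $\mathbb 1$. The map $t\mapsto t+u(t)$ has the same three properties, because
$$t_k+u_k(t)=\max_l\,(t_l-c_{lk}).\tag{3}$$
Hence $E$ has them too. In particular, $E$ is nonexpansive in the maximum norm.

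#### 5.1.2. Proof of (i)

Let $t'\in P$, $t\in\mathbb R^K$ and $y\in\operatorname{conv}X(t)$. By Claim 1, some $k$ maximizing $t_k-t'_k$ has $y_k\ge\delta_k$. For this $k$ we have $t_l-t_k\le t'_l-t'_k$ for all $l$, so $u_k(t)\le u_k(t')$. This proves the inequality $\ge$ in (1).

By (3), the continuous map $t\mapsto E(t)-(\max_kt_k)\mathbb 1$ takes values in the cube $\pi(0)+[-C,C]^K$. Brouwer's theorem gives $t^*$ and $\lambda$ with
$$E(t^*)=t^*+\lambda\mathbb 1.\tag{4}$$
Then $t^*\in P$ and $u(t^*)\le\lambda\mathbb 1$.

Apply Claim 2 to $q=t^*+u(t^*)$. Here $X(\pi(q))=X(t^*)$ and $B=\{k:u_k(t^*)<\lambda\}$. We obtain $y\in\operatorname{conv}X(t^*)$ such that $y_k\ge\delta_k$ implies $u_k(t^*)=\lambda$. Both sides of (1) are therefore attained at $t^*$, and $\lambda^*=\lambda$.

#### 5.1.3. Proof of (ii)–(iv)

Keep $x^*$, $B$ and $j$ from the preceding paragraph. For $k\notin B$, choose $j(k)$ with
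$$t^*_{j(k)}-t^*_k-c_{j(k)k}=\lambda^*.\tag{5}$$
For $k\in B$, the difference $t^*_{j(k)}-t^*_k$ is an integer. The map $j:K\to K$ has a cycle, which by (c) has $r\ge1$ elements outside $B$. Summing the differences around it gives $r\lambda^*\in\mathbb Z$.

The optimality of $t^*$ and $y$ in (1) follows from four sets of conditions: the inequalities (2) at $x^*$, the tightness of the pairs in (b), the inequalities $u(t^*)\le\lambda^*\mathbb 1$, and (5). Each bounds or fixes differences of coordinates by constants in $r^{-1}\mathbb Z$. All are preserved when every coordinate of $t^*$ is rounded down to $r^{-1}\mathbb Z$. Since $|B|<|K|$, this proves (ii).

For the vector $t^*$ in (4), nonexpansiveness gives
$$\|E^n(t)-t^*-n\lambda^*\mathbb 1\|_\infty\le\|t-t^*\|_\infty .$$
This proves (iii).

For (iv), note that $E(t)\ge t$, with equality exactly when $t$ is legal and lies in $P$. Let $Q$ be the set of such vectors with $t_{k_0}=0$. It is nonempty exactly when $\lambda^*=0$. Its members satisfy $-c_{k_0k}\le t_k\le c_{kk_0}$.

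Iterate $E$ from $(-c_{k_0k})_{k\in K}$. The iterates are integral, nondecreasing and below every member of $Q$. If some coordinate $k$ exceeds $c_{kk_0}$, then $Q$ is empty. Otherwise the iteration stops at a member of $Q$, which must be the least one. Each step that changes the vector raises its coordinate sum by at least one, which gives the stated bound. □

### 5.2. Proofs of Theorem 2 and Corollary 1

#### 5.2.1. Preliminaries

There is a polynomial $\rho$ such that every rational system $Az\le b$ of encoding length at most $L$ has the following properties:

- **(L1)** If it is solvable, it has a solution with $\|z\|_\infty\le2^{\rho(L)}$.
- **(L2)** If $Az\le b+2^{-\rho(L)}\mathbb 1$ is solvable, then so is $Az\le b$.

The first is in Schrijver (1986, Chapter 10). The second follows by applying the first to the alternative system in Farkas' lemma and enlarging $\rho$.

A **min–max circuit** is a straight-line program whose operations are the minimum of two values, the maximum of two values, and the addition of a rational constant. The median of three values, written $\operatorname{med}$, is computed by such a circuit.

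If $\Gamma$ is a min–max circuit, the condition $z_i\ge\Gamma(z)$ can be expressed by a system of type (A) of proportional size. Introduce a variable for each operation and require it to be at least the result of that operation on its input variables. A maximum needs two inequalities. Finally, require $z_i$ to be at least the output variable. Since all operations are monotone, the new variables can be chosen exactly when $z_i\ge\Gamma(z)$.

**Claim 3 (Folding).** *Let $\theta\in\mathbb Q^n$ be a probability vector, and let $R,\zeta>0$ be rational. In time polynomial in their encoding lengths, one can construct a min–max circuit $\Gamma$ such that*
$$|\Gamma(z)-\theta\cdot z|\le\zeta\quad\text{whenever }\max_jz_j-\min_jz_j\le R.$$

*Proof.* Let $\ell$ be the least positive integer with $2nR\,2^{-\ell}\le\zeta$.

*Midpoints.* Let $|y-z|\le R$. Put $a_0=y$, $b_0=z$ and
$$a_{r+1}=\min\{a_r,b_r\}+\frac R{2^{r+2}},\qquad b_{r+1}=\max\{a_r,b_r\}-\frac R{2^{r+2}}.$$
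Each step preserves the sum of the two numbers. Moreover,
$$b_{r+1}-a_{r+1}=|a_r-b_r|-\frac R{2^{r+1}} .$$
By induction, $|a_r-b_r|\le R\,2^{-r}$. Hence $a_\ell$ is within $R\,2^{-\ell-1}$ of $(y+z)/2$. The value $M(y,z)=\operatorname{med}(y,z,a_\ell)$ obeys the same error bound and lies between $y$ and $z$.

*Two-term averages.* Given $\omega\in[0,1]$, choose bits $e_1,\dots,e_\ell$ such that $\omega'=\sum_re_r2^{-r}$ is within $2^{-\ell}$ of $\omega$. Put $w_{\ell+1}=z$. For $r=\ell,\dots,1$, put
$$w_r=\begin{cases}M(w_{r+1},y)&\text{if }e_r=1,\\ M(w_{r+1},z)&\text{if }e_r=0.\end{cases}$$
All these values lie between $y$ and $z$. With exact midpoints, $w_1$ would equal $\omega'y+(1-\omega')z$. Each step halves the previous error and adds at most $R\,2^{-\ell-1}$. Thus $w_1$ is within $2R\,2^{-\ell}$ of $\omega y+(1-\omega)z$.

*General averages.* Write $\theta\cdot z$ as a chain of at most $n-1$ two-term averages and approximate each as above. Every approximation stays between $\min_jz_j$ and $\max_jz_j$, and an exact average does not enlarge an earlier error. The total error is at most $2nR\,2^{-\ell}\le\zeta$. The circuit has $O(n\ell^2)$ operations, with constants of polynomial encoding length. □

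#### 5.2.2. Proof of Theorem 2

Selecting one of the two terms in each minimum turns the given system into a linear system. The given system is solvable exactly when one of these linear systems is. Their encoding lengths have a common polynomial bound $L$. Put
$$R=2^{\rho(L)+1},\qquad\zeta=2^{-\rho(L)-1}.$$

Keep the inequalities of type (A), and add $z_i\ge z_j-R$ for all pairs of original variables. Replace each inequality of type (B) by
$$z_i\ge\Gamma(z)+\gamma-\zeta,$$
where $\Gamma$ is the circuit of Claim 3 for its weights. By Section 5.2.1, the result can be written in polynomial time as a system of type (A).

If the given system is solvable, (L1) provides a solution whose coordinates differ by at most $R$. By Claim 3, it satisfies the new inequalities.

Conversely, a solution of the new system satisfies every original inequality of type (A). By Claim 3, it violates those of type (B) by at most $2\zeta=2^{-\rho(L)}$. Select in each minimum a term attaining it, and apply (L2). The given system is solvable. □

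#### 5.2.3. Proof of Corollary 1

For a simple stochastic game, let $T$ be the monotone map on vectors with entries in $[0,1]$ defined as follows. At each sink it returns the label. At every other vertex it returns the maximum, minimum or mean of the entries of the two successors, according to the owner. The value vector is the least fixed point of $T$ (Condon 1992; Etessami and Yannakakis 2010).

By the Knaster–Tarski theorem, a vertex $v$ has value at most $1/2$ exactly when some $z$ satisfies
$$0\le z\le\mathbb 1,\qquad z\ge T(z),\qquad z_v\le\tfrac12 .$$
Introduce a reference variable $z_*$ and replace each $z_i$ by $z_i-z_*$. These conditions become a system of types (A) and (B). Theorem 2 and Proposition 1 give the reduction to mean-payoff games. The opposite reduction is due to Zwick and Paterson (1996). □

### 5.3. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* Put $v_{h_0}=0$. For $h\in\bar H$, define a function on $\mathbb Z^{D\cup\bar H}$ by
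$$f_h\bigl(|A|\mathbb 1^h-\mathbb 1^A\bigr)=v_h(A)+\sum_{d\in A}v_d(h)\qquad(A\subseteq D),$$
with value $-\infty$ elsewhere. It is M-concave because $v_h$ is M$^\natural$-concave. The function $f$ arises from the supremal convolution of the $f_h$ by fixing every coordinate in $D$ at $-1$. Convolution and fixing coordinates preserve M-concavity (Murota 2003, Theorem 6.13).

Next fix $t$. The doctors' total valuation and the hospitals' total revenue including transfers are M$^\natural$-concave functions of the set of doctor–hospital pairs. Their sum is $\mathbf V(\mu)+t\cdot n(\mu)$ on matchings and $-\infty$ elsewhere. For any maximizer, the intersection theorem supplies salaries at which every agent makes a best choice. Conversely, salaries cancel when all payoffs are added, so every equilibrium matching is a maximizer. □

*Proof of Theorem 3.* By Lemma 1, Theorem 1 applies with $K=\bar H$ and $k_0=h_0$. Alternative (a) holds exactly when the left side of (1) is zero. Alternative (b) holds exactly when the right side is positive. The least policy comes from Theorem 1(iv).

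Maximizing $\mathbf V(\mu)+q\cdot n(\mu)$ subject to bounds on individual head counts is a valuated matroid intersection problem. It is solvable in polynomial time with value queries (Murota 1996). This lets us evaluate $f$, find the point $x^*$ of Claim 2, and test whether a matching is an equilibrium under a given policy. The vector $\pi(q)$ is then the least solution of a system of difference constraints, found by a shortest-path computation. Thus $E$ can be evaluated in polynomial time, and Theorem 1(iv) gives the running time.

A certificate for (a) is an integral legal policy together with a matching. A certificate for (b) is the policy and lottery of Theorem 1(ii), normalized by $t^*_{h_0}=0$. It has polynomial size because $|t^*_h|\le C+\lambda^*$ and $\lambda^*\le\max_hu_h(\pi(0))$. □

### 5.4. Proof of Theorem 4

Problem (i) is a special case of (ii) by Remark 1. We reduce (iii) to (i), and (ii) to (iii).

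#### 5.4.1. Reduction of (iii) to (i)

By Proposition 1, we may start from a system of type (A) in $n$ variables. After scaling, its constants are integers of absolute value at most $G$, where $G\ge1$.

If the system is solvable, it has a solution in $[0,nG]^n$. Indeed, suppose two consecutive values in the sorted list of coordinates differ by more than $G$. Lower all coordinates above this gap until the gap equals $G$. Every inequality remains true. Repeat this and then translate.

Create a hospital $h_i$ with floor $0$ for each variable $z_i$, each in its own region. For each inequality $z_i\ge\min\{z_j,z_k\}+\gamma$, create a hospital $h'$ with floor $1$ in the region of $h_i$, and two doctors. Both doctors value $h'$ at $-\gamma$. One values $h_j$ at $0$ and the other values $h_k$ at $0$. They value all remaining options at $-nG-1$. The law confines all rates to $[0,nG]$.

Revenues are zero. By Lemma 1, a matching is an equilibrium exactly when each doctor maximizes $v_d(h)+t_h$. Under a legal policy, the floor of $h'$ can therefore be met exactly when
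$$t_{h_i}-\gamma\ge\min\{t_{h_j},t_{h_k}\}.$$
Different inequalities use different doctors, so ties can be broken independently. Hence a legal policy implements the floors if and only if the system is solvable.

#### 5.4.2. Reduction of (ii) to (iii)

By adding arcs of capacity zero, assume that every node meets an arc. Put $b_i=\delta_i$ for $i\in\bar H$ and $b_i=-m_i$ otherwise. For any vector $x$ of arc values, let $g_i(x)$ be the net inflow at $i$ minus $b_i$.

Let **(R)** be the following conditions on $p\in\mathbb R^J$ and $x$:

1. $0\le x\le\kappa$ and $g(x)\ge0$.
2. $p_h-p_k\le c_{hk}$ for all $h,k\in\bar H$.
3. For each arc $a=(i,j)$, with $r_a=p_j-p_i-\alpha_a-\beta_ax_a$, one of the following holds:
$$r_a=0;\qquad x_a=0\text{ and }r_a\le0;\qquad x_a=\kappa_a\text{ and }r_a\ge0.$$

Condition 3 says that $x_a$ maximizes the concave function
$$\psi_a(w)=(p_j-p_i-\alpha_a)w-\tfrac12\beta_aw^2$$
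on $[0,\kappa_a]$. Note that (R) relaxes flow conservation to an inequality.

**Claim 4.** *A legal policy implements the floors if and only if (R) is solvable.*

*Proof.* Let $x$ be an equilibrium flow that meets the floors under a legal $t$. Extend $t$ to $J$ by Lagrange multipliers of the conservation constraints. These exist because the program is concave with linear constraints. We obtain a solution of (R).

Conversely, let $(p,x)$ solve (R). Translate $p$ so that $p_{h_0}=0$, and let $t$ be its restriction to $\bar H$. On flows, the equilibrium objective differs from $\sum_a\psi_a$ by a constant. Choose an equilibrium flow $x'$ minimizing $\|x-x'\|_1$.

Suppose $g_h(x')<0$ for some $h\in\bar H$. Then $x-x'$ has positive net inflow at $h$. By flow decomposition, there is a path to $h$ from a node $k$ with $g_k(x)<g_k(x')$, whose forward arcs have $x_a>x'_a$ and whose backward arcs have $x_a<x'_a$. Outside $\bar H$ we have $g(x)\ge0=g(x')$, so $k\in\bar H$.

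Sending a small amount along this path turns $x'$ into another flow. Every changed coordinate moves toward $x_a$, so no $\psi_a$ decreases. The new flow is an equilibrium flow closer to $x$, a contradiction. Hence $x'$ meets the floors. □

Choosing an alternative for each arc turns (R) into a linear system of polynomial encoding length. By (L2), we can compute $\sigma>0$ of polynomial encoding length such that each of these systems is solvable whenever it is solvable up to error $\sigma$. Put
$$U=\max\{1,\max_a\kappa_a\},\qquad\varepsilon=\frac{\sigma}{2|J|U},\qquad\beta'_a=\beta_a+\varepsilon .$$
For $q\in\mathbb R^J$ and $a=(i,j)$, define
$$\xi_a(q)=\operatorname{med}\Bigl(0,\ \frac{q_j-q_i-\alpha_a}{\beta'_a},\ \kappa_a\Bigr).$$
Let **(S)** be the following system in $q$ alone:
$$g(\xi(q))\ge0,\qquad q_h-q_k\le c_{hk}+\sigma\quad(h,k\in\bar H).$$

**Claim 5.** *(R) is solvable if and only if (S) is.*

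*Proof.* Let $q$ solve (S). The pair $(q,\xi(q))$ satisfies condition 3 with $\beta'$ in place of $\beta$, a change of at most $\varepsilon U\le\sigma$ in $r_a$. It therefore solves one of the linear systems up to error $\sigma$, so (R) is solvable.

Conversely, let $(p,x)$ solve (R). The function
$$\Phi(q)=\sum_{a=(i,j)}\ \max_{0\le w\le\kappa_a}\Bigl\{(q_j-q_i-\alpha_a)w-\tfrac12\beta'_aw^2\Bigr\}-b\cdot q$$
is continuously differentiable, with gradient $g(\xi(q))$. Among its minimizers on the box $p\le q\le p+\sigma\mathbb 1$, take $q$ with the least coordinate sum. We show that $q_i<p_i+\sigma$ for all $i$.

Suppose not. Sort the numbers $q_i-p_i$ together with $0$. Two consecutive ones differ by at least $\sigma/|J|=2\varepsilon U$. Let $S$ be the nonempty set of nodes above this gap. For $0\le\tau\le\varepsilon U$, the point $q^\tau=q-\tau\mathbb 1^S$ lies in the box.

- If $a=(i,j)$ enters $S$, then $q^\tau_j-q^\tau_i\ge p_j-p_i+\varepsilon U$. When $x_a>0$, condition 3 gives $q^\tau_j-q^\tau_i-\alpha_a\ge\beta'_ax_a$. So $\xi_a(q^\tau)\ge x_a$ in all cases.
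- If $a=(i,j)$ leaves $S$, then $q^\tau_j-q^\tau_i\le p_j-p_i$. When $x_a<\kappa_a$, condition 3 gives $q^\tau_j-q^\tau_i-\alpha_a\le\beta'_ax_a$. So $\xi_a(q^\tau)\le x_a$ in all cases.

Arcs inside $S$ cancel when net inflows are summed over $S$. Hence
$$\frac{d}{d\tau}\Phi(q^\tau)=-\sum_{i\in S}g_i(\xi(q^\tau))\le-\sum_{i\in S}g_i(x)\le0 .$$
Thus $q^{\varepsilon U}$ is a minimizer with a smaller sum, a contradiction.

No upper bound of the box is active at $q$, so the gradient of $\Phi$ at $q$ is nonnegative. Also $q_h-q_k\le p_h-p_k+\sigma\le c_{hk}+\sigma$. Therefore $q$ solves (S). □

It remains to rewrite (S). For an arc $a$ meeting node $i$, define
$$M_{ai}(q)=\begin{cases}\operatorname{med}(q_i-\beta'_a\kappa_a,\ q_j+\alpha_a,\ q_i)&\text{if }a=(j,i),\\ \operatorname{med}(q_i,\ q_j-\alpha_a,\ q_i+\beta'_a\kappa_a)&\text{if }a=(i,j).\end{cases}$$
In both cases, $a$ contributes $(q_i-M_{ai}(q))/\beta'_a$ to the net inflow of $\xi(q)$ at $i$. With $w_i=\sum_{a\ni i}1/\beta'_a$, the inequality $g_i(\xi(q))\ge0$ becomes
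$$q_i\ \ge\ \sum_{a\ni i}\frac{1}{\beta'_aw_i}\,M_{ai}(q)+\frac{b_i}{w_i}.$$
The coefficients in the sum form a probability vector. Replace each $M_{ai}(q)$ by a new variable required to be at least $M_{ai}(q)$. By Section 5.2.1, (S) becomes a system of types (A) and (B) of polynomial size. Claims 4 and 5, Theorem 2 and Proposition 1 complete the reduction. □

### 5.5. Proof of Theorem 5

(i) Satisfiability is NP-complete for formulas in which every clause has only positive or only negative literals (Garey and Johnson 1979). For each variable $i$, create a hospital $h_i$ with no hiring constraint and a rate in $[0,1]$. For each clause, create a hospital and one doctor for each variable $i$ in the clause. This doctor values the clause hospital and $h_i$ at $0$, and all other options at $-3$. Every hospital is its own region.

The hospital of a negative clause has its rate fixed at $0$ and has floor $1$. The floor can be met exactly when $t_{h_i}=0$ for some variable of the clause.

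The hospital of a positive clause has its rate fixed at $1$ and has a ceiling one below the size of the clause. The ceiling can be respected exactly when $t_{h_i}=1$ for some variable of the clause.

Reading $t_{h_i}=1$ as true and every other rate as false, we see that a suitable legal policy exists if and only if the formula is satisfiable.

(ii) Given a graph, use the same construction with a variable for each vertex and a negative clause for each edge. Add a hospital $h^*$ with floor $0$ and rate fixed at $2$. For each vertex $i$, add a doctor who values $h_i$ at $1$, $h^*$ at $0$ and all other options at $-3$. She can work at $h_i$ in equilibrium exactly when $t_{h_i}=1$.

Welfare equals the number of these added doctors who work at their $h_i$. The floors force $\{i:t_{h_i}=1\}$ to be an independent set. Every independent set arises in this way, by giving rate $0$ to the other vertices. The maximum welfare is therefore the size of a largest independent set, which is NP-hard to compute. All numbers in both reductions are polynomially bounded. □
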